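# OPTIMAL RESPONSE CERTIFICATES FOR PROGRESS-GUIDED CLIENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of clients in a federated round can be chosen by estimating the expected loss change at each candidate count. The existing guarantee for this search adds an auxiliary-pool error to a Monte Carlo error. Both are of first order in the stepsize, and extra loss evaluations reduce only the second. We show that loss evaluations also remove the first-order pool error, at a cost independent of the dimension. Our corrected search attains the minimax error radius, up to universal constants, among all procedures with the same budgets of gradient uploads and global-loss queries. Up to logarithms, it resolves a count $m$ to constant relative accuracy with a pool of size $O(m)$ and $O(1)$ probes, where the previous bound needs a pool of size at least $m^2$. A linear pool is necessary. We also sharpen the guarantee for the original search. For stable stepsizes, we replace its exponential penalty for reusing a count by one that is bounded uniformly in the reuse window.

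## 1 INTRODUCTION

In federated learning, larger cohorts give less noisy updates but cost more communication. *Intelligent Selection of Participants* (ISP) chooses the cohort size from data. It collects gradients from a pool of $b$ clients and evaluates the loss at $N$ candidate models for each count $m<b$. The first count whose estimated loss change, or *response*, is negative is then used for $\Delta$ rounds.

Anonymous (2026), cited below as [PG], gives the finite-sample theory of this rule. Let $\gamma\le 1/L$ be the stepsize, $L$ the smoothness constant, $G$ the global gradient norm, and $D$ the diameter of the client gradients. For pools containing at most half the clients, [PG, Theorem 4.4] bounds all response errors by a radius of order

$$\gamma(G+L\gamma D)D\sqrt{\log b}\,\big(b^{-1/2}+N^{-1/2}\big),$$

using up to $bN$ loss evaluations. The reuse bound [PG, Theorem 4.5] adds a term exponential in $\Delta$.

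The response at count $m$ is only of order $\gamma G^2+L\gamma^2D^2/m$. When these two terms balance, the radius is informative only if $b\gtrsim m^2$, whereas ISP uses a pool proportional to the count. Our starting observation is that the leading error comes from the *mean* of the pool. Its effect on the response is a single inner product, which loss evaluations can estimate in any dimension.

**MAIN CONTRIBUTIONS.**

- **The optimal radius.** With $b$ uploads and $Q$ loss queries *in total*, a corrected search attains the radius
$$\frac{\gamma s(s+L\gamma G)}{\sqrt Q}+L\gamma^2D^2\Big(\frac1{\sqrt b}+\frac1{\sqrt Q}\Big),\qquad s=\min\Big\{G,\frac D{\sqrt b}\Big\}.$$
We prove a matching lower bound for all adaptive procedures (Theorems 1 and 2).
- **Linear pools.** The error decreases with the count, so that a pool of order $m$ resolves count $m$. No procedure can use a pool of smaller order (Proposition 3). For the original estimator we obtain a linear pool with an extra factor $1/(L\gamma)$ (Theorem 4).
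- **Bounded reuse penalty.** Under a sharp stepsize condition, the penalty stays bounded as $\Delta\to\infty$, and individual client smoothness is not needed (Theorem 5).

## 2 RELATED WORK

**Client-count selection.** An ISP controller with a full intermediate round appears in Skorik et al. (2025). The closest work is [PG], from which we take the model, the assumptions, and a swap-concentration argument. Related batch-size rules use the gradient noise scale (McCandlish et al., 2018) or variance tests (Bollapragada et al., 2018).

**U-statistics.** The ISP estimate is an incomplete finite-population U-statistic. Maurer (2022) gives Bernstein bounds for incomplete U-statistics of independent data. Ai et al. (2026) prove an exponential-moment comparison for complete ones under sampling without replacement. Their comparison offers another route to a count-dependent pool bound like that in Theorem 4, without the finite-population correction. No concentration inequality for this statistic can give Theorem 1, because its variance is too large (Example 1).

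**Sketching and debiasing.** Random-sign sketches and their median-of-means analysis follow Alon et al. (1999). Zeroth-order optimizers combine a guessed gradient direction with random probes (Cheng et al., 2021; Ryabchenko et al., 2026), and first-order correction of plug-in estimators is classical (see Robins et al., 2008). We apply these ideas to a scalar response, which avoids the dimension factor incurred in estimating a gradient. One lower bound uses the standard device of hiding directions by a random rotation (see Arjevani et al., 2019).

## 3 METHOD

### 3.1 Problem Setup

Let $f=M^{-1}\sum_{i=1}^Mf_i$ on $\mathbb R^d$, with differentiable $f_i$. We condition on the history before an adaptation round, so the model $x$ and the pool size $2\le b\le M$ are fixed. Write

$$g=\nabla f(x),\qquad g_A=\frac1{|A|}\sum_{i\in A}\nabla f_i(x),\qquad y=x-\gamma g,$$

$$G=\|g\|,\qquad D=\max_{i,j}\|\nabla f_i(x)-\nabla f_j(x)\|,\qquad q_m=\frac{M-m}{m(M-1)}.$$

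All subsets are sampled uniformly without replacement. The response at count $m$ is

$$\Phi(m)=\mathbb E f(x-\gamma g_C)-f(x),\qquad C\subseteq[M],\ |C|=m.$$

ISP draws a pool $I$ of size $b$. Its estimate $\widehat\Phi(m)$ averages $f(x-\gamma g_C)-f(x)$ over $N$ independent $m$-subsets of $I$. By [PG, Theorem 4.4], with probability at least $1-\delta$ all its errors are at most

$$\epsilon_{\rm ISP}=\gamma KD\sqrt{\tfrac12\log\tfrac{4b}{\delta}}\left(\frac{\sqrt{\min\{b,M-b\}}}{b}+\frac1{\sqrt N}\right),\tag{1}$$

where $K=G+L\gamma\max_i\|\nabla f_i(x)\|$.

A *scalar query* returns either $f(u)$ or a directional derivative $\partial_vf(u)=\langle\nabla f(u),v\rangle$. Derivatives are only a convenience. Each one we use can be replaced by one exact loss evaluation with arbitrarily small additional error (Appendix A.3), so the oracle of [PG] suffices.

### 3.2 Methodology

**RQ 1 (Pool mean).** *How can the error in $g_I$ be separated from the subset noise?*

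We use the pool to generate centered perturbations $Z=g_C-g_I$, with $C\subseteq I$ and $|C|=m$. Appendix A.1 shows that the ideal candidates $y-\gamma Z$ have only a second-order pool error. Since $y$ is unknown, we project $g$ onto the direction $g_I$ using one query:

$$c=\frac{\partial_{g_I}f(x)}{\|g_I\|^2}\,g_I,\qquad z=x-\gamma c,\qquad z_C=z-\gamma Z.\tag{2}$$

If $g_I=0$, we set $c=0$.

**RQ 2 (Residual).** *How can the remaining displacement be corrected without learning $g$?*

The ideal candidate is $z_C-\gamma(g-c)$. To first order, we therefore need only $\langle\nabla f(z_C),g-c\rangle$. Let $\xi$ be an independent uniform vector in $\{-1,1\}^d$, and put $r(\xi)=\partial_\xi f(x)-\langle c,\xi\rangle$. We split the corrected response into a shared part and a count-dependent part:

$$\begin{aligned}
X&=f(z)-f(x)-\gamma\big[\partial_\xi f(z)-\langle c,\xi\rangle\big]r(\xi),\\
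Y_m&=f(z_C)-f(z)+\gamma\,\partial_Zf(z)-\gamma\big[\partial_\xi f(z_C)-\partial_\xi f(z)\big]r(\xi).
\end{aligned}\tag{3}$$

The term $\gamma\partial_Zf(z)$ has mean zero and cancels the first-order subset noise. After three initial queries, each copy of $X$ costs two queries and each copy of $Y_m$ costs five.

**RQ 3 (Simultaneous accuracy).** *How should the probes be combined?*

Let $\mathrm{MoM}(W,N,\delta')$ be the median of $k=\lceil8\log(1/\delta')\rceil$ independent averages, each of $\lceil N/k\rceil$ independent copies of $W$ given $I$. It uses at most $N+k$ copies. Algorithm 1 assigns summable failure probabilities to the counts and keeps the ISP stopping rule.

> **Algorithm 1** Corrected count search
>
> **Require:** model $x$, pool size $b$, depths $N_0,N_1,\dots,N_{b-1}\ge1$, failure probability $\delta$.
> 1. Draw $I$, collect its gradients, and compute $c,z$ by (2).
> 2. $\widehat X\leftarrow\mathrm{MoM}(X,N_0,\delta/4)$.
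> 3. For $m=1,\dots,b-1$: set $\widetilde\Phi(m)\leftarrow\widehat X+\mathrm{MoM}(Y_m,N_m,\delta/(8m^2))$, and return $m$ if $\widetilde\Phi(m)<0$.
> 4. Return $b$.

## 4 THEORETICAL ANALYSIS

We ask how accurate the search is, whether any procedure can do better, and what reuse costs. Gradients and losses are exact. We regard estimates as generated for all counts, including those the search never reaches. The symbols $\lesssim$ and $\asymp$ hide universal constants only. For $\delta\in(0,1)$, put

$$\ell=\log(e/\delta),\qquad \ell_m=\log(em/\delta),\qquad\beta=\min\{1,\sqrt{q_b\ell}\}.$$

**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz.

**Assumption 2 (Heterogeneity).** For every $u$,
$$\frac1M\sum_i\|\nabla f_i(u)-\nabla f(u)\|^2\le\sigma_c^2+\rho\|\nabla f(u)\|^2.$$

Only Theorem 5 uses Assumption 2.

**What the corrected search guarantees.**

**Theorem 1 (Accuracy of the corrected response).** *Under Assumption 1, let $s=\min\{G,D\beta\}$. For any $\gamma>0$, with probability at least $1-\delta$, every $m<b$ satisfies*

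$$|\widetilde\Phi(m)-\Phi(m)|\lesssim\gamma s(s+L\gamma G)\sqrt{\frac{\ell}{N_0}}+L\gamma^2D^2\left[\beta^2+\frac1m\sqrt{\ell_m\Big(q_b+\frac1{N_m}\Big)}\right].\tag{4}$$

*On the same event, every $m\le M$ satisfies*

$$|\widehat X-\Phi(m)|\lesssim\gamma s(s+L\gamma G)\sqrt{\frac{\ell}{N_0}}+L\gamma^2D^2\Big[\beta^2+\frac1m\Big].\tag{5}$$

With all depths equal to $N$, the bound (4) is at most a constant times $\gamma KD\sqrt\ell(\sqrt{q_b}+N^{-1/2})$. This follows from $K\ge(1+L\gamma)G$, $K\ge L\gamma D/2$, and $\ell_m\le m\ell$. It therefore recovers (1) up to a constant, without the factor $\log b$. As the depths grow, only an error of order $\gamma^2$ remains. The proof is in Appendix A.2.

**What any search can guarantee.** Consider adaptive randomized procedures that request at most $b$ client gradients at $x$ and make at most $Q$ scalar queries anywhere. Let $\mathcal P(G,D)$ contain all $M$-client instances, in every dimension, that satisfy Assumption 1 and have gradient norm at most $G$ and gradient diameter at most $D$ at $x$.

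Let $\mathcal R(b,Q)$ be the infimum of the radii that some such procedure attains simultaneously for all $m<b$, with probability at least $9/10$ on every instance in $\mathcal P(G,D)$.

**Theorem 2 (Minimax radius).** *There is a universal $Q_0$ such that, for all $L,\gamma,G,D>0$, $2\le b\le M/8$, and $Q\ge\max\{Q_0,\log M\}$,*

$$\mathcal R(b,Q)\asymp\frac{\gamma s(s+L\gamma G)}{\sqrt Q}+L\gamma^2D^2\Big(\frac1{\sqrt b}+\frac1{\sqrt Q}\Big),\qquad s=\min\Big\{G,\frac D{\sqrt b}\Big\}.\tag{6}$$

*The lower bound holds even if every $f_i$ is $L$-smooth.*

Thus the order $L\gamma^2D^2/\sqrt b$ in (1) is unavoidable for a common radius. Its first-order part, however, can be reduced to $\gamma\min\{G^2,D^2/b\}/\sqrt Q$. Moreover, $O(N)$ queries now cover the whole response curve, in place of $bN$. The proof is in Appendices A.2 and B.

**Proposition 3 (Uploads needed for one count).** *Let $b\le M/8$ and let $Q$ be any finite budget. For every procedure, there is an instance in $\mathcal P(0,D)$ on which, with probability at least $1/4$, its error in $\Phi(m)$ is at least a universal constant times*

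*(a) $L\gamma^2D^2/(m\sqrt b)$, if $m\le M/2$;*

*(b) $L\gamma^2D^2/m$, if $2b\le m\le M/33$.*

**The original estimator.** The recentering argument also improves (1) without any change to ISP.

**Theorem 4 (Accuracy of the original response).** *Under Assumption 1, let $\alpha_m=\min\{1,\sqrt{q_b\ell+\ell_m/(mN)}\}$. With probability at least $1-\delta$, every $m<b$ satisfies*

$$|\widehat\Phi(m)-\Phi(m)|\lesssim\gamma D\alpha_m\Big[\|\nabla f(y)\|+L\gamma D\big(m^{-1/2}+\alpha_m\big)\Big].\tag{7}$$

Since $\|\nabla f(y)\|\le K$, this too recovers (1) up to a constant, without $\log b$. The proof is in Appendix A.4. For this estimator, the first-order term cannot be removed.

**Example 1 (A correction is needed).** Let $M$ be even and $f_i(u)=(G\pm D/2)u$, with each sign used by half the clients. The law of total variance gives

$$\mathbb E\big(\widehat\Phi(m)-\Phi(m)\big)^2=\frac{\gamma^2G^2D^2}{4}\Big(q_b+\frac{q_m-q_b}{N}\Big).$$

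For $b<M$ this stays positive as $N\to\infty$. Algorithm 1 is exact on this instance.

**Reusing the selected count.**

**Theorem 5 (Progress over a window of any length).** *Under Assumptions 1 and 2, suppose that $L\gamma(1+\rho q_m)\le2$. Starting from $x_0=x$, take $\Delta\ge1$ gradient steps of size $\gamma$, each with a fresh $m$-subset. Put $V=(1+\rho q_m)G^2+q_m\sigma_c^2$. Conditional on the completed search,*

$$\frac{\mathbb E[f(x_\Delta)-f(x)]}{\Delta}\le\Phi(m)+\gamma G^2\min\{1,3L\gamma(\Delta-1)\}+3\Big(1-\frac1\Delta\Big)L\gamma^2V.\tag{8}$$

*For an accepted count, on the event of Theorem 1 or 4, $\Phi(m)$ may be replaced by its estimate plus the corresponding radius.*

The penalty in [PG, Theorem 4.5] is $(\Delta-1)(1+L\gamma)^{2(\Delta-1)}L\gamma^2V$, and it requires every $f_i$ to be $L$-smooth. At $L\gamma=1/2$ and $\Delta=20$, it exceeds $9\cdot10^7L\gamma^2V$. The penalty in (8) is at most $5L\gamma^2V$.

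Appendix C proves (8) and shows that both penalty terms are needed. It also shows that Assumptions 1 and 2 allow exponential growth whenever the stepsize condition fails. In that range, the bound of [PG] for smooth clients still applies and can use our radii.

## 5 COMPARISON OF SEARCH BUDGETS

Let $h=L\gamma\le1$ and $S_m=\gamma G^2+L\gamma^2D^2/m$, so that $|\Phi(m)|\lesssim S_m$. Table 1 lists the budgets at which each bound gives error $\theta S_m$, for $\theta\in(0,1)$. It uses the balanced regime $G^2=hD^2/m$, in which the choice of count matters.

**Table 1:** Budgets for relative accuracy $\theta$ when $b\le M/2$, omitting constants and logarithms.

| Guarantee | Pool size $b$ | Depth $N$ |
|---|---|---|
| [PG, Theorem 4.4] | $(m^2+m/h)/\theta^2$ | $(m^2+m/h)/\theta^2$ |
| [PG, Appendix F.2], Bernstein form, worst-case variance | $(m^2+m/h)/\theta^2$ | $(m+1/h)/\theta^2$ |
| Theorem 4, original estimator | $m/(h\theta^2)$ | $1/(h\theta^2)$ |
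| Theorem 1, corrected estimator | $m/\theta+1/\theta^2$ | $1/\theta^2$ |

The last row holds for every value of $G$. For small $\theta$ and large $M$, Proposition 3 shows that any such guarantee needs $b\gtrsim m+\theta^{-2}$. The pool size is therefore optimal for fixed $\theta$, and also whenever $\theta\le1/m$.

## 6 CONCLUSION

We determined the optimal common radius for the ISP count search and removed the exponential cost of reuse at stable stepsizes. For a single count, it remains open whether the term $m/\theta$ in the pool size can be reduced to $m$.

The results concern uniform sampling and exact losses, and finite differences would amplify evaluation noise. The lower bounds assume that loss queries reveal only the global objective. Our bounds certify progress over a block. As [PG, Example F.3] shows, negative responses alone do not imply stationarity.

# APPENDIX

## A UPPER BOUNDS

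### A.1 Recentering the pool

Let $\sigma^2=M^{-1}\sum_i\|\nabla f_i(x)-g\|^2\le D^2$. We use the finite-population identity $\mathbb E\|g_C-g\|^2=q_m\sigma^2$ [PG, Lemma F.1], together with

$$q_b\le\frac{\min\{b,M-b\}}{b^2}\le2q_b,\qquad |f(u+v)-f(u)-\langle\nabla f(u),v\rangle|\le\frac L2\|v\|^2.$$

The next lemma is the concentration step in [PG, Lemma F.3].

**Lemma A.1 (Swap concentration).** *Let $J$ be a uniform $k$-subset of an $n$-set. Suppose that exchanging one element changes $\phi(J)$ by at most $a$. Then, for all real $\lambda$,*

$$\mathbb E\exp\{\lambda(\phi-\mathbb E\phi)\}\le\exp\{\lambda^2a^2\min\{k,n-k\}/8\}.$$

*Proof.* Reveal the elements of the smaller of $J$ and its complement in random order. Transposing two possible next elements couples their completions so that they differ by at most one exchange. Each Doob increment thus lies in a conditional interval of length $a$. Apply Hoeffding's lemma to each increment. □

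Given $I$, we have $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le D^2/m$. One exchange in $C$ moves $Z$ by at most $D/m$. Lemma A.1 therefore gives, for $t\ge0$,

$$\mathbb P\big(\|Z\|>(1+t)D/\sqrt m\mid I\big)\le\exp(-2t^2),\qquad\mathbb E[\|Z\|^4\mid I]\lesssim D^4/m^2.\tag{9}$$

Define the recentered response

$$\Psi_m(I)=\mathbb E[f(y-\gamma Z)\mid I]-f(x).$$

**Lemma A.2 (Sensitivity and bias).** *For $m<b$, one exchange in $I$ changes $\Psi_m(I)$ by at most $L\gamma^2D^2/(mb)$. Moreover,*

$$|\mathbb E\Psi_m(I)-\Phi(m)|\le\tfrac32L\gamma^2D^2q_b.$$

*Proof.* Label the exchanged position $1$. Move its gradient linearly from the old value to the new one over $t\in[0,1]$, with velocity $w$, where $\|w\|\le D$. Throughout this motion, all pool vectors stay within distance $D$ of each other. The perturbation $Z$ has derivative $(\mathbf 1\{1\in C\}/m-1/b)w$.

Let $A_1$ and $A_0$ be the means of $\nabla f(y-\gamma Z)$ given $1\in C$ and $1\notin C$, respectively. Since $\mathbb P(1\in C)=m/b$,

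$$\frac{d}{dt}\Psi_m=-\frac\gamma b\Big(1-\frac mb\Big)\langle A_1-A_0,w\rangle.$$

Take a uniform subset avoiding $1$ and replace a uniformly chosen member by $1$. This couples the two conditional laws and moves $Z$ by at most $D/m$. Hence $\|A_1-A_0\|\le L\gamma D/m$, and integrating over $t$ proves the first claim.

For the bias, write $\zeta_A=g_A-g$. The subset $C$ is marginally uniform in $[M]$, and $y-\gamma Z=(x-\gamma g_C)+\gamma\zeta_I$. Expanding at $x-\gamma g_C=y-\gamma\zeta_C$ gives

$$\big|\mathbb E\Psi_m(I)-\Phi(m)-\gamma\,\mathbb E\langle\nabla f(y-\gamma\zeta_C),\zeta_I\rangle\big|\le\tfrac12L\gamma^2q_b\sigma^2.$$

Given $C$, the set $I\setminus C$ is uniform in $[M]\setminus C$, whose mean deviation is $-m\zeta_C/(M-m)$. Thus $\mathbb E[\zeta_I\mid C]=(q_b/q_m)\zeta_C$. Since $\mathbb E\zeta_C=0$,

$$\big|\mathbb E\langle\nabla f(y-\gamma\zeta_C),\zeta_I\rangle\big|=\frac{q_b}{q_m}\big|\mathbb E\langle\nabla f(y-\gamma\zeta_C)-\nabla f(y),\zeta_C\rangle\big|\le L\gamma q_b\sigma^2.$$

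Combining the last two displays proves the second claim. □

Apply Lemma A.1 to $\|g_I-g\|$, whose mean is at most $D\sqrt{q_b}$ and whose sensitivity is $D/b$, with failure probability $\delta/4$. This norm is also always at most $D$. Apply the lemma to each $\Psi_m$ with failure probability $\delta/(8m^2)$. We obtain an event $\mathcal E$, depending only on $I$ and of probability at least $1-\delta/2$, on which

$$\|g_I-g\|\lesssim D\beta,\qquad|\Psi_m(I)-\Phi(m)|\lesssim L\gamma^2D^2\Big(q_b+\frac{\sqrt{q_b\ell_m}}m\Big)\quad\text{for all }m<b.\tag{10}$$

### A.2 The corrected search

*Proof of Theorem 1.* Condition on a pool in $\mathcal E$ and put $e=g-c$. Because $c$ is the orthogonal projection of $g$ onto the span of $g_I$,

$$\langle c,e\rangle=0,\qquad\|c\|\le G,\qquad\|e\|\le\min\{G,\|g_I-g\|\}\lesssim s.$$

We have $r(\xi)=\langle e,\xi\rangle$. For every fixed $v$,

$$\mathbb E\langle v,\xi\rangle r(\xi)=\langle v,e\rangle,\qquad\mathbb E\langle v,\xi\rangle^2r(\xi)^2\le3\|v\|^2\|e\|^2.\tag{11}$$

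The inequality follows from Cauchy–Schwarz and $\mathbb E\langle v,\xi\rangle^4\le3\|v\|^4$.

*Means.* Using (11), $\langle c,e\rangle=0$, and $\mathbb EZ=0$,

$$\begin{aligned}
\mathbb EX&=f(z)-\gamma\langle\nabla f(z),e\rangle-f(x),\\
\mathbb EX+\mathbb EY_m&=\mathbb E\big[f(z_C)-\gamma\langle\nabla f(z_C),e\rangle\big]-f(x).
\end{aligned}$$

Now $z-\gamma e=y$, $z_C-\gamma e=y-\gamma Z$, and $\Phi(M)=f(y)-f(x)$. Smoothness gives

$$|\mathbb EX-\Phi(M)|\le\tfrac12L\gamma^2\|e\|^2,\qquad|\mathbb EX+\mathbb EY_m-\Psi_m(I)|\le\tfrac12L\gamma^2\|e\|^2.\tag{12}$$

*Standard deviations.* Since $\|\nabla f(z)-c\|\le\|e\|+L\gamma G$, equation (11) gives

$$\operatorname{sd}(X)\lesssim\gamma s(s+L\gamma G).$$

The first three terms of $Y_m$ sum to at most $L\gamma^2\|Z\|^2/2$ in absolute value. For the last term, apply (11) conditionally on $C$, with $\|\nabla f(z_C)-\nabla f(z)\|\le L\gamma\|Z\|$. By (9),

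$$\operatorname{sd}(Y_m)\lesssim L\gamma^2\Big(\frac{D^2}m+\frac{D\|e\|}{\sqrt m}\Big)\lesssim L\gamma^2D^2\Big(\frac1m+\beta^2\Big).$$

*Concentration.* By Chebyshev's inequality, an average of $n$ copies of $W$ errs by more than $2\operatorname{sd}(W)/\sqrt n$ with probability at most $1/4$. By Hoeffding's inequality, at least half of $k$ independent averages do so with probability at most $\exp(-k/8)$. In our construction, $n\ge\max\{1,N/k\}$. Hence, with conditional probability at least $1-\delta/2$, simultaneously for all $m<b$,

$$\begin{aligned}
|\widehat X-\mathbb EX|&\lesssim\gamma s(s+L\gamma G)\sqrt{\ell/N_0},\\
|\widetilde\Phi(m)-\widehat X-\mathbb EY_m|&\lesssim L\gamma^2D^2(m^{-1}+\beta^2)\min\{1,\sqrt{\ell_m/N_m}\}.
\end{aligned}$$

Adding (10) and (12), with $q_b\le\beta^2$ and $\|e\|\lesssim D\beta$, proves (4). Expanding at $y$ gives $|\Phi(m)-\Phi(M)|\le L\gamma^2D^2/(2m)$. Together with the first bound in (12), this proves (5). □

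*Upper bound in Theorem 2.* Take $\delta=1/10$ and $N_0=N$. For $m<\min\{b,\sqrt N\}$, report $\widetilde\Phi(m)$ with depth $N_m=\lceil Nm^{-3/2}\rceil$. For all other counts, report $\widehat X$. The number of queries is at most a constant times

$$N+\sum_{m<\sqrt N}\big(Nm^{-3/2}+\ell_m\big)\lesssim N.$$

So we can take $N\asymp Q$ once $Q\ge Q_0$. We have $\beta\lesssim b^{-1/2}$, $\sqrt{\ell_m}/m\lesssim1$, and

$$m^{-1}\sqrt{\ell_m/N_m}\le\sqrt{\ell_m/(N\sqrt m)}\lesssim N^{-1/2}.$$

Equation (4) now gives the upper bound in (6) for $m<\sqrt N$, and (5) gives it for the remaining counts. □

### A.3 Using loss values only

For $v\ne0$, replace $\partial_vf(u)$ by $\|v\|\,[f(u+\mu v/\|v\|)-f(u)]/\mu$. The error is at most $\eta\|v\|$, where $\eta=L\mu/2$. The base values $f(x),f(z),f(z_C)$ are already available, so the number of queries is unchanged.

Run both versions with the same random draws, and put $B=(1+L\gamma)(G+D+\eta)$. The vector $c$ changes by at most $\eta$, and the points $z,z_C$ change by at most $\gamma\eta$. Function values therefore change by at most $\gamma B\eta$, and $\partial_Zf(z)$ by at most $D(1+L\gamma)\eta$. Each factor involving $\xi$ in (3) is $O(\sqrt d\,B)$ and changes by $O(\sqrt d(1+L\gamma)\eta)$.

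Every probe, and hence every median of means, thus changes by $O(\gamma d(1+L\gamma)B\eta)$. In each dimension this tends to zero with $\mu$, uniformly over $\mathcal P(G,D)$.

### A.4 The original search

*Proof of Theorem 4.* Put $H=\|\nabla f(y)\|$. The convex hull of the candidate models has diameter at most $\gamma D$, and $\|\nabla f\|\le H+L\gamma D$ on it. This proves (7) when $\alpha_m=1$.

Now let $\alpha=\alpha_m<1$, so that $\sqrt{q_b\ell}\le\alpha$ and $\sqrt{\ell_m/(mN)}\le\alpha$. Condition on a pool in $\mathcal E$. From (10) and $\ell_m\le m\ell$,

$$|\Psi_m(I)-\Phi(m)|\lesssim L\gamma^2D^2(\alpha^2+\alpha/\sqrt m).$$

The original candidate is $y-\gamma Z-\gamma(g_I-g)$. Expanding at $y-\gamma Z$ and using $\mathbb E\|Z\|\le D/\sqrt m$ gives

$$\big|\mathbb E[\widehat\Phi(m)\mid I]-\Psi_m(I)\big|\lesssim\gamma D\alpha(H+L\gamma D/\sqrt m)+L\gamma^2D^2\alpha^2.$$

For the Monte Carlo error, put $u=x-\gamma g_I$ and write

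$$f(u-\gamma Z)=f(u)-\gamma\langle\nabla f(u),Z\rangle+R,\qquad|R|\le L\gamma^2\|Z\|^2/2.$$

Here $\|\nabla f(u)\|\lesssim H+L\gamma D\alpha$. By Lemma A.1 and independence, the average of the $N$ linear terms is $O(\gamma(H+L\gamma D\alpha)D\alpha)$, except with probability $\delta/(4m^2)$.

For $R$ we use Bernstein's inequality (Vershynin, 2018, Section 2.8): if $\mathbb E\exp(|R|/a)\le2$, an average of $N$ independent copies is within $O(a(\sqrt{t/N}+t/N))$ of its mean with probability at least $1-2\exp(-t)$. By (9), we may take $a\lesssim L\gamma^2D^2/m$. With $t=\log(8m^2/\delta)$, the deviation is $O(L\gamma^2D^2(\alpha/\sqrt m+\alpha^2))$.

To keep the total failure probability below $\delta$, apply these last two tail bounds with $\delta/2$ in place of $\delta$, which changes only constants. Their failure probabilities then sum over $m$ to less than $\delta/2$. Adding the four error bounds proves (7). □

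## B LOWER BOUNDS

All constructions use $x=0$ and $f_i=f+\langle\zeta_i,\cdot\rangle$ with $\sum_i\zeta_i=0$. Thus each $f_i$ is $L$-smooth whenever $f$ is.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Also define

$$\phi_r(t)=\begin{cases}r^2/4-t^2/2,&0\le t\le r/2,\\(r-t)^2/2,&r/2\le t\le r,\\0,&t\ge r.\end{cases}$$

The bump $u\mapsto\phi_r(\|u\|)$ is $1$-smooth in every dimension, since its gradient is continuous, $|\phi_r''|\le1$ on each piece, and $|\phi_r'(t)|\le t$. A sum of such bumps whose supports have disjoint interiors is also $1$-smooth.

### B.1 The curvature terms

**Lemma B.1 (Counting bits).** *Let $n$ be even and $1\le j\le n/4$. Any procedure that reads at most $j$ bits of a string in $\{0,1\}^n$ errs in the number of ones by at least $n/(16\sqrt j)$, with probability at least $1/4$, on some string.*

*Proof.* Let $k=\lfloor n/(4\sqrt j)\rfloor\ge n/(8\sqrt j)$. Compare uniform strings with $n/2$ and $n/2+k$ ones. After any $i<j$ reads, the conditional probabilities that a new bit is one satisfy $p_0\in[1/3,2/3]$ and $p_1-p_0=k/(n-i)\le4k/(3n)$.

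Each read therefore adds at most $(p_1-p_0)^2/(p_0(1-p_0))\le8k^2/n^2$ to the Kullback–Leibler divergence. The total is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$. Every test thus has average error probability at least $1/4$. An estimate with error below $k/2$ would identify the hypothesis. □

Put $n=2\lfloor M/4\rfloor$. Since $b\le M/8$, we have $n\ge4b$ and $M/4\le n\le M/2$.

*Proof of Proposition 3(a).* Take $f(u)=Lu^2/2$ on $\mathbb R$. For bits $\eta_1,\dots,\eta_n$, set $\zeta_{2i-1}=-\zeta_{2i}=\eta_iD/2$, and set all other deviations to zero. Then

$$\Phi(m)=\frac{L\gamma^2D^2q_m}{4M}\sum_{i\le n}\eta_i.$$

Scalar queries reveal nothing about the bits, and each upload reveals at most one. Apply Lemma B.1 with $j=b$, using $q_m\ge1/(2m)$. □

The case $m=1$ gives $\mathcal R(b,Q)\gtrsim L\gamma^2D^2/\sqrt b$.

Now suppose $Q\le b$. Let $v_1,\dots,v_M$ be orthonormal with mean $\bar v$, and take $\zeta_i=D(\bar v-v_i)/\sqrt2$. The points $p_i=-\gamma\zeta_i$ are at mutual distance $\gamma D$ and have norm greater than $r=\gamma D/2$. Define

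$$f(u)=L\sum_{i\le n}\eta_i\,\phi_r(\|u-p_i\|).$$

This instance lies in $\mathcal P(0,D)$, and $\Phi(1)=L\gamma^2D^2\sum_i\eta_i/(16M)$. Uploads reveal nothing about the bits, and each scalar query reveals at most one. Lemma B.1 with $j=Q$ gives $\mathcal R(b,Q)\gtrsim L\gamma^2D^2/\sqrt Q$. When $Q>b$, this already follows from the pool bound. Hence

$$\mathcal R(b,Q)\gtrsim L\gamma^2D^2(b^{-1/2}+Q^{-1/2}).\tag{13}$$

### B.2 The gradient term

*Construction.* Let $k=4Q$, $a=G/2$, and $\tau=s/(4\sqrt k)$. Set $\lambda=\kappa_0L\gamma G/\sqrt k$ if $G\ge5D$, and $\lambda=0$ otherwise, where $\kappa_0>0$ is a small universal constant. Draw independent vectors in $\mathbb R^k$:

$$\vartheta\sim\mathcal N(0,\tau^2\mathrm{Id}),\qquad w\sim\mathcal N(0,\lambda^2\mathrm{Id}),\qquad\omega_1,\dots,\omega_M\sim\mathcal N(0,b\tau^2\mathrm{Id}).$$

Let $\bar\omega$ be the mean of the $\omega_i$. On $\mathbb R\times\mathbb R^k$, put $\zeta_i=(0,\omega_i-\bar\omega)$ and

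$$f(t,u)=at+\langle\vartheta,u\rangle+\langle w,u\rangle\left[1-\chi\Big(\frac{(t+\gamma a)^2+\|u\|^2}{\gamma^2a^2}\Big)\right].$$

A standard Gaussian vector in $\mathbb R^k$ has norm above $2\sqrt k$ with probability at most $\exp(-0.8k)$. Since $k\ge4\log M$ and $M\ge16$, with probability at least $3/4$ we have

$$\|\vartheta\|\le s/2,\qquad\max_i\|\omega_i\|\le D/2,\qquad\|w\|\le2\kappa_0L\gamma G.\tag{14}$$

On this event, the gradient diameter is at most $D$ and $\nabla f(0)=(a,\vartheta)$ has norm at most $G$. The Hessian has norm $O(\|w\|/(\gamma a))$, which is at most $L$ for small $\kappa_0$. So the instance lies in $\mathcal P(G,D)$.

On (14), every candidate has $t=-\gamma a$ and $\|u\|\le3\gamma D/2$. If $G\ge5D$, the argument of $\chi$ there is at most $9/25$, so the bracket equals one. Otherwise $w=0$. In both cases,

$$\Phi(1)=-\gamma a^2-\gamma T,\qquad T=\langle\vartheta+w,\vartheta\rangle.$$

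*Posterior.* We work under the Gaussian law, without conditioning on (14), and fix the procedure's internal randomness. The deviations $\zeta_i$ are exchangeable and independent of $f$. We may therefore give the procedure the gradients of clients $1,\dots,b$ at the start.

In the last $k$ coordinates, their average is $\vartheta$ plus independent Gaussian noise of coordinate variance $\tau^2(1-b/M)\ge\tau^2/2$. Their deviations from this average are independent of both the average and $\vartheta$. The posterior of $\vartheta$ is thus isotropic Gaussian with variance $\tau_1^2\ge\tau^2/3$, and $w$ remains independent.

A scalar query at $(t,u)$ in direction $(t',u')$ is determined by the inner products of $\vartheta$ and $w$ with $u$ and $u'$. Reveal all four. Conditioning an isotropic Gaussian on one component leaves its orthogonal part unchanged. By induction, after $Q$ adaptive queries there is a subspace of dimension at least $k-2Q=k/2$ on which $\vartheta$ and $w$ are still independent isotropic Gaussians, with variances $\tau_1^2$ and $\lambda^2$. Their other components are known.

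Given the transcript, $T$ is therefore a polynomial in independent standard Gaussian vectors $U,U'$, with quadratic part $\tau_1^2\|U\|^2+\tau_1\lambda\langle U,U'\rangle$. This part is uncorrelated with the linear part. Hence

$$\operatorname{Var}(T\mid\text{transcript})\ge\frac k2\big(2\tau_1^4+\tau_1^2\lambda^2\big)\gtrsim k\tau^2(\tau+\lambda)^2.$$

*Anti-concentration.* Carbery and Wright (2001) show that every nonzero polynomial $P$ of degree at most two in standard Gaussians satisfies $\mathbb P(|P|\le\varepsilon\|P\|_{L^2})\lesssim\sqrt\varepsilon$, independently of the dimension. Apply this to $T$ minus its estimate, with a small universal $\varepsilon$. With probability at least $1/2$, the error in $T$ is at least a constant times $\sqrt k\,\tau(\tau+\lambda)$.

This event and (14) occur together with probability at least $1/4$. By averaging, some fixed instance in $\mathcal P(G,D)$ has such an error with probability at least $1/4$. Thus

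$$\mathcal R(b,Q)\gtrsim\frac{\gamma s\big(s+L\gamma G\,\mathbf 1\{G\ge5D\}\big)}{\sqrt Q}.$$

If $G<5D$, then $L\gamma^2sG\le5L\gamma^2D^2$, and (13) supplies the omitted term. Together with (13), this completes the proof of Theorem 2. □

### B.3 A linear pool is necessary

*Proof of Proposition 3(b).* Let $v_1,\dots,v_M$ be a uniformly random orthonormal frame in $\mathbb R^d$, with mean $\bar v$. Define

$$S(u)=\frac1m\sum_{i=1}^M\chi(m\langle u,v_i\rangle),\qquad F(u)=\frac1m\,\chi(S(u))\big[1-\chi(m\|u\|^2/2)\big].$$

*Smoothness.* Since $\chi\ge0$ has bounded second derivative, $(\chi')^2\lesssim\chi$. Orthonormality gives $\|\nabla S\|^2\lesssim mS$ and $\|\nabla^2S\|\lesssim m$. The derivatives of $\chi$ vanish at arguments above one. Hence both factors of $mF$ lie in $[0,1]$, with gradients $O(\sqrt m)$ and Hessians $O(m)$. It follows that $\kappa_1F$ is $1$-smooth for a universal $\kappa_1>0$.

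*Response.* Put $r=\gamma D/\sqrt2$, $\zeta_i=r(\bar v-v_i)/\gamma$, and $f(u)=\pm\kappa_1Lr^2F(u/r)$, with an independent uniform sign. Since $F$ vanishes near zero, the instance lies in $\mathcal P(0,D)$.

A candidate divided by $r$ is $p=m^{-1}\sum_{i\in C}v_i-\bar v$. It satisfies $m\|p\|^2\le1$. Also, $m\langle p,v_i\rangle=1-m/M\ge3/4$ for $i\in C$, and this inner product is negative for $i\notin C$. Thus $F(p)=1/m$ and

$$\Phi(m)=\pm\frac{\kappa_1L\gamma^2D^2}{2m}.$$

*Hiding the sign.* The frame is exchangeable and $f$ is symmetric in its vectors. We may therefore assume that clients $1,\dots,b$ are uploaded, and reveal $v_1,\dots,v_b$ and $\bar v$. This determines $w=(M-b)^{-1}\sum_{j>b}v_j$, which has norm $(M-b)^{-1/2}$. For $j>b$, the vector $v_j-w$ has norm at most one. Conditionally, it is rotation invariant in the $(d-b-1)$-dimensional orthogonal complement of the revealed vectors.

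Run the procedure with all scalar queries answered by zero. Its query points then depend only on the revealed vectors and its internal randomness. Let $u$ be one such point divided by $r$. If $m\|u\|^2\ge2$, then $F$ vanishes near $u$. Otherwise,

$$m|\langle u,w\rangle|\le\sqrt{\frac{2m}{M-b}}\le\frac14,\qquad\mathbb P\Big(m|\langle u,v_j-w\rangle|\ge\frac18\Big)\le\frac{128m}{d-b-1}.$$

Take $d\ge b+1+256mMQ$. With probability at least $1/2$, every such query satisfies $m\langle u,v_j\rangle\le3/8$ for all $j>b$. Then $S\le b/m\le1/2$ near $u$, so $F$ again vanishes near $u$.

On this event, the zero answers are correct for both signs. The procedure gives the same output in both cases, and for one sign it errs by at least $\kappa_1L\gamma^2D^2/(2m)$. This error therefore has probability at least $1/4$ under the prior, and hence on some fixed instance. □

## C REUSING A COUNT

*Proof of Theorem 5.* Put $h=L\gamma$, $G_j^2=\mathbb E\|\nabla f(x_j)\|^2$, and $a=1-h(1+\rho q_m)/2\in[0,1]$. Smoothness, the variance identity, and Assumption 2 give

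$$\begin{aligned}
\mathbb E[f(x_{j+1})-f(x_j)]&\le-\gamma aG_j^2+\tfrac12L\gamma^2q_m\sigma_c^2\\
&=\gamma a(G^2-G_j^2)-\gamma G^2+\tfrac12L\gamma^2V.
\end{aligned}$$

The lower smoothness bound gives $\Phi(m)\ge-\gamma G^2-L\gamma^2V/2$. Hence

$$\mathbb E[f(x_{j+1})-f(x_j)]\le\Phi(m)+\gamma(G^2-G_j^2)_++L\gamma^2V.\tag{15}$$

So only a decrease of the gradient needs to be controlled. Fix $j\ge1$ and put $\eta=h(3jG^2+V)$. We claim that $G^2-G_j^2\le2\eta$. This is immediate if $\eta\ge G^2$.

Otherwise, we show by induction on $l\le j$ that $\|\nabla f(x_l)-g\|_{L^2}\le\eta/G<G$. The case $l=0$ is trivial. If the bound holds for all $i<l$, then $G_i\le2G$ for those $i$. The sampling errors in those rounds are martingale differences with second moments at most $q_m(\sigma_c^2+4\rho G^2)\le4V$. Therefore

$$\|\nabla f(x_l)-g\|_{L^2}\le L\|x_l-x\|_{L^2}\le h\big(2jG+2\sqrt{jV}\big)\le h\Big(3jG+\frac VG\Big)=\frac\eta G.$$

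This closes the induction, and $G^2-G_j^2\le2G(G-G_j)\le2\eta$ follows. Since also $G^2-G_j^2\le G^2$,

$$(G^2-G_j^2)_+\le G^2\min\{1,6hj\}+2hV.$$

Insert this into (15) for $1\le j<\Delta$. The increment at $j=0$ equals $\Phi(m)$. Averaging, and using $\Delta^{-1}\sum_{j<\Delta}6hj=3h(\Delta-1)$, proves (8). □

The following examples are one-dimensional. In the last two, $M$ is even and each sign is used by half the clients.

**Example C.1 (The gradient penalty).** Take identical clients with $f(u)=Lu^2/2$ and $h<1$. The increment in round $j$ is $(1-h)^{2j}\Phi(m)$, where $\Phi(m)=-\gamma(1-h/2)G^2$. Since $1-(1-h)^{2j}\gtrsim\min\{1,hj\}$, the block average exceeds $\Phi(m)$ by at least a constant times $\gamma G^2\min\{1,h(\Delta-1)\}$.

**Example C.2 (The variance penalty).** Take $f(u)=L\phi_r(|u|)$ with $r=\gamma\sigma_c$, $f_i(u)=f(u)\pm\sigma_cu$, $x=0$, $m=1$, and $\rho=0$. Then $G=0$, $V=\sigma_c^2$, and $\Phi(1)=-f(0)=-L\gamma^2V/4$. Since $f\ge0$, the block average exceeds $\Phi(1)$ by at least $(1-1/\Delta)L\gamma^2V/4$.

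**Example C.3 (The stepsize condition).** Take $f(u)=Lu^2/2$, $f_i=(1\pm\sqrt\rho)f$, and $x\ne0$. Both assumptions hold with $\sigma_c=0$. Each round multiplies $\mathbb Ef$ by $1-2h+h^2(1+\rho q_m)$. This factor exceeds one exactly when $h(1+\rho q_m)>2$, and the expected loss then grows exponentially in $\Delta$.
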